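# How Much Can Within-subject Dependence Help in Semiparametric Mixed-effects Models with Binary Responses?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators in additive mixed-effects models are commonly improved by exploiting the correlation between repeated measurements. We determine how large this improvement can be for binary responses. There are $n$ subjects with $m$ visits each, $p$ uniform covariates drawn independently at each visit, and $s$ active components with $r$ derivatives. The numbers $s$, $m$ and $\log p$ may grow like a small power of $n$.

For fixed $m$ and $s\ge m+2$, the minimax squared error is at least of order $s(n\log n)^{-2r/(2r+1)}$. This holds for every joint law of the latent errors with marginal densities at most one, even if the law is known and depends on the covariates and on $n$. The bound is attained when a normal random intercept dominates the error.

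For growing $m$, the largest effective sample size under normal errors has exact order $nm^2\log n$. Non-normal errors can reach $n2^m$ when $m$ is at most a small multiple of $\log n$. For normal errors we also find the minimax rate for every correlation matrix when $m$ is fixed, and for every locally nondeterministic one when $m$ grows. One estimator attains all the normal-error rates without knowing the correlation.

## 1. Introduction

Generalized additive mixed-effects models (Lin and Zhang, 1999) describe longitudinal responses through smooth covariate effects and subject-specific random effects. Much of their methodology aims to turn within-subject correlation into precision. Wang (2003) showed how to do this in kernel regression, and Xue, Qu and Zhou (2010) treated selection in additive models. For normal responses with correlation matrix $R$, visit $j$ carries information $(R^{-1})_{jj}$ about its mean. The possible gain is therefore unlimited.

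Taavoni and Arashi (2022) proposed doubly penalized estimating equations with a working correlation, allowing non-normal responses and a diverging number of components. Their Theorem 1 states the squared error rate $n^{-2r/(2r+1)}$ for each component. In their continuous simulation with linear splines, the correct working correlation lowers the integrated error from 0.197 to 0.073. In their binary simulation, the corresponding errors are 0.236 and 0.249. This raises the question of how far their rate could be improved for binary data, given the best estimator and the most favorable dependence.

Existing results do not settle this question. Chaganty and Joe (2004) studied the restrictions on correlations of binary variables and the efficiency of parametric estimating equations. Raskutti, Wainwright and Yu (2012) found sparse additive rates for independent observations. Li (2026) obtained rates for repeated binary measurements, up to logarithms, in the worst case over a class of dependence structures. A worst-case lower bound leaves open what a favorable dependence can achieve.

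We prove lower bounds that hold for each dependence structure separately. Say that the effective sample size is $N$ if the minimax risk has order $sN^{-2r/(2r+1)}$. Under the design and growth conditions of Section 2, our findings are as follows.

1. For fixed $m$ and $s\ge m+2$, every admissible latent error law has $N\lesssim n\log n$, and this order is attained.
2. The largest $N$ under normal errors has order $nm^2\log n$. When $2^m$ is at most a small power of $n$, the largest $N$ over covariate-free error laws lies between the orders $n2^m$ and $nm2^m\log n$.
3. For normal errors, $N$ is given by an explicit formula in the pairwise correlations, provided that $m$ is fixed or the errors are locally nondeterministic.

The closest precedent for the logarithm is interval censoring with two inspection times, where the rate $(n\log n)^{-1/3}$ appears (Groeneboom and Wellner, 1992; Birgé, 1999). That problem corresponds to two visits with identical latent errors. Our estimator borrows Birgé's idea of giving large weights to close pairs of thresholds. The rate $(n\log n)^{-1/2}$ is also classical for densities that vanish linearly at an endpoint (Woodroofe, 1972). What is new here is the proof that no latent dependence gains more than this logarithm for fixed $m$, together with the dependence of the rate on $m$ and $R$.

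### 1.1. Plan of the paper

Section 2 gives the model and the spline approximation. Section 3 presents the estimator and the theorems. Section 4 works out common correlation structures, and Section 5 concludes. All proofs are in the supplement at the end.

## 2. Binary Mixed-effects Model and Approximation

For independent subjects $i=1,\dots,n$ and visits $j=1,\dots,m$, we observe $x_{ij}\in[0,1]^p$ and

$$
y_{ij}=1\{\epsilon_{ij}\le\eta(x_{ij})\},\qquad \eta(x)=\sum_{a\in S}\{\beta_ax_a+g_a(x_a)\}. \tag{1}
$$

Let $Q$ be the conditional law of $\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{im})$ given the covariates of subject $i$. It may depend on $n$, but not on $\eta$.

Fix an integer $r\ge1$ and put $\alpha=2r/(2r+1)$. The class $\mathcal F$ consists of the functions $\eta$ in (1) with $|S|\le s$ and $\|\eta\|_\infty\le1$, such that every summand and its first $r$ derivatives are bounded by one. With $\|\cdot\|$ denoting the norm of $L_2([0,1]^p)$, the minimax risk is

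$$
\mathcal R_n(Q)=\inf_{\hat\eta}\sup_{\eta\in\mathcal F}E\|\hat\eta-\eta\|^2 .
$$

The estimator in this definition may use $Q$. We assume throughout:

**(A.1)** The $x_{ij}$ are independent and uniform on $[0,1]^p$.

**(A.2)** Given the covariates, each $\epsilon_{ij}$ has a density bounded by one.

**(A.3)** We have $m\ge2$, $2\le s\le p$ and $\max(s,m,\log p)\le n^\gamma$, where $\gamma>0$ is a sufficiently small constant depending only on $r$.

Condition (A.1) is the simulation design of Taavoni and Arashi (2022). Logit and probit mixed models have $\epsilon_{ij}=e_{ij}-z_{ij}^\top u_i$, where $e_{ij}$ is standard logistic or normal and independent of $u_i$ and the covariates. They satisfy (A.2) for any law of $u_i$ and any serial dependence among the $e_{ij}$, with $z_{ij}$ fixed or a function of the covariates.

By *normal errors* we mean that $\epsilon_i\sim N(0,R)$ independently of the covariates, where $R$ is a positive definite correlation matrix. We then write $\mathcal R_n(R)$. In this case $\eta$ is measured on the scale of the total latent error, and the marginal mean is $\mu=\Phi(\eta)$.

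For estimation, let $\mathcal S_K$ be the space of piecewise polynomials of degree less than $r$ on $K$ equal subintervals of $[0,1]$. Put

$$
\mathcal G_K=\Big\{f=\sum_{a\in S}f_a(x_a):\ |S|\le s,\ f_a\in\mathcal S_K,\ \|f\|_\infty\le2\Big\}.
$$

All statements hold for sufficiently large $n$. The threshold for $n$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $r$ and on any displayed subscript.

## 3. Estimation in the Semiparametric Model

For normal errors, put $d_{jk}=(1-R_{jk})^{1/2}$ and $L_n=\lfloor\log_2n\rfloor$. Define

$$
N_{jl}=\#\{k\ne j:d_{jk}\le2^{-l}\},\qquad
G_j=1+\sum_{l=1}^{L_n}\min(2^l,N_{jl}),\qquad
\Gamma(R)=\sum_{j=1}^mG_j. \tag{2}
$$

To interpret (2), consider two visits with $d_{jk}\le2^{-l}$ whose means differ by at most $2^{-l}$. Their responses disagree with probability $O(2^{-l})$, so their difference has precision of order at least $2^l$. When the means are spread out, visit $j$ has such a partner with probability of order $\min(1,2^{-l}N_{jl})$. The product of these two factors is the $l$th term of $G_j$.

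Our estimator uses these differences as pseudo-residuals. Let $\Psi'=\Phi$. Given a group of $n'=\lfloor n/3\rfloor$ subjects, a working mean $\tilde\mu$, pseudo-residuals $\xi_{ij}$, and weights $\omega_j\ge0$ that sum to one, we minimize

$$
\int\{\Psi(f)-\tilde\mu f\}\,dx-\frac1{n'}\sum_i\sum_{j=1}^m\omega_j\xi_{ij}f(x_{ij})
\qquad\text{over } f\in\mathcal G_K. \tag{3}
$$

### 3.1. Computational algorithm

Take three disjoint groups of $n'$ subjects, and put $L=\lceil2\gamma\log_2n\rceil$.

**Algorithm 1. Matched-visit estimator**

**Step 1 (pilot).** On the first group, minimize (3) with $\tilde\mu=0$, $\xi_{ij}=y_{ij}$, $\omega_j=1/m$ and $K=\lceil n^{1/(2r+1)}\rceil$. Apply $\Phi$ to the minimizer to obtain $\hat\mu$. Define the cell labels $c_l(x)=\lfloor2^l\hat\mu(x)\rfloor$ for $0\le l\le L$. Let $\pi_c$ be the volume of $\{c_L=c\}$, and let $\nu_l(x)$ be the volume of $\{x':c_l(x')=c_l(x)\}$.

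**Step 2 (calibration).** On the second group, compute

$$
\hat\tau_c=\frac{\sum_i\{y_{i1}-\hat\mu(x_{i1})\}1\{c_L(x_{i1})=c\}}{n'\pi_c},\qquad
\hat d_{jk}=\frac{\sum_i1\{y_{ij}\ne y_{ik},\ c_L(x_{ij})=c_L(x_{ik})\}}{n'\sum_c\pi_c^2}.
$$

Clip $\hat\tau_c$ to $[-1,1]$, and set it to zero if $\pi_c=0$. Put $\tilde\mu(x)=\hat\mu(x)+\hat\tau_{c_L(x)}$. Define $\hat N_{jl}$, $\hat G_j$ and $\hat\Gamma$ by (2), with $\hat d_{jk}$ and $L$ in place of $d_{jk}$ and $L_n$.

**Step 3 (matching).** In the third group, call visit $k\ne j$ a partner of $j$ at level $l$ if $\hat d_{jk}\le2^{-l}$ and $c_l(x_{ik})=c_l(x_{ij})$. Let $\lambda_{ij}$ be the largest level in $\{1,\dots,L\}$ with a partner, and let $k(i,j)$ be the first partner at that level. If there is no such level, put $\lambda_{ij}=0$. With $\tilde e_{ij}=y_{ij}-\tilde\mu(x_{ij})$, set

$$
\xi_{ij}=\frac{2^{\lambda_{ij}}}{A_j(x_{ij})}\big(\tilde e_{ij}-1\{\lambda_{ij}\ge1\}\tilde e_{i,k(i,j)}\big),\qquad
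A_j(x)=1+\sum_{l=1}^L2^{l-1}\big[1-\{1-\nu_l(x)\}^{\hat N_{jl}}\big].
$$

**Step 4 (fit).** Let $\hat\eta$ minimize (3) on the third group, with $\omega_j=\hat G_j/\hat\Gamma$ and $K=\lceil(n\hat\Gamma)^{1/(2r+1)}\rceil$.

The algorithm uses $r$, $s$ and the design distribution. It does not use $R$.

### 3.2. Minimax properties

The first theorem places no restriction on $Q$ beyond (A.2).

**Theorem 1.** *Assume (A.1)–(A.3), with $m$ fixed and $s\ge m+2$. Uniformly over $Q$:*

*(i)* $\mathcal R_n(Q)\gtrsim_m s(n\log n)^{-\alpha}$.

*(ii) Even if all $g_a$ are known to vanish, the minimax squared error for the coefficient $\beta_{m+2}$ is $\gtrsim_m(n\log n)^{-1}$.*

For growing $m$ we use a form of local nondeterminism (Berman, 1973; Pitt, 1978).

**(A.4)** For some $\kappa>0$, we have $\operatorname{Var}(\epsilon_{ij}\mid\epsilon_{ik}:d_{jk}>t)\ge\kappa^2t^2$ for all $j$ and all $0<t\le1$.

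**Theorem 2.** *Assume (A.1)–(A.3) and normal errors.*

*(i) For every $R$, Algorithm 1 satisfies $\sup_{\eta\in\mathcal F}E\|\hat\eta-\eta\|^2\lesssim s\{n\Gamma(R)\}^{-\alpha}$.*

*(ii) Under (A.4), $\mathcal R_n(R)\asymp_\kappa s\{n\Gamma(R)\}^{-\alpha}$.*

*(iii) For fixed $m$ and every $R$, with $\rho_*=\max(0,\max_{j\ne k}R_{jk})$,*

$$
\mathcal R_n(R)\asymp_m s\Big[n\min\Big\{\log n,\ \log\frac e{1-\rho_*}\Big\}\Big]^{-\alpha}.
$$

The last theorem describes the most favorable dependence as the number of visits grows.

**Theorem 3.** *Assume (A.1)–(A.3).*

*(i) For normal errors, $\inf_R\mathcal R_n(R)\asymp s(nm^2\log n)^{-\alpha}$. This order is attained by exchangeable correlation $1-n^{-2}$.*

*(ii) Suppose that $2^m\le n^\gamma$. Every $Q$ that does not depend on the covariates satisfies*

$$
\mathcal R_n(Q)\gtrsim s(nm2^m\log n)^{-\alpha}.
$$

*Some such $Q$, with standard normal margins, satisfies $\mathcal R_n(Q)\lesssim s(n2^m)^{-\alpha}$.*

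Theorem 3(i) shows that Theorem 1(i) is sharp. For fixed $m$, the largest possible improvement of the per-component rate $n^{-\alpha}$ is thus a factor of order $(\log n)^\alpha$.

## 4. Examples

Consider normal errors formed from a random intercept, an AR-1 process and white noise. For $j\ne k$,

$$
R_{jk}=v_1+v_2\rho^{|j-k|},\qquad v_1,v_2\ge0,\quad v_1<1,\quad v_1+v_2\le1,\quad0\le\rho<1.
$$

These matrices satisfy (A.4) with $\kappa=1$. If no $d_{jk}$ exceeds $t$, the conditional variance is one. Otherwise, let $w$ be the smallest lag at which it does. Condition on more variables: the intercept, and the other two processes at all lags of at least $w$, extended to the integers. The remaining variance is

$$
1-v_1-v_2+v_2\frac{1-\rho^{2w}}{1+\rho^{2w}}\ \ge\ 1-v_1-v_2\rho^w\ >\ t^2.
$$

Theorem 2(ii) therefore gives the rate uniformly over this family. In the first two examples, let $0\le\rho\le1-n^{-2}$.

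**Example 1: Exchangeable correlation.** Here $N_{jl}=(m-1)1\{2^{-l}\ge\sqrt{1-\rho}\}$. Summing (2) gives

$$
\Gamma(R)\asymp m^2\log\Big(1+\frac1{m\sqrt{1-\rho}}\Big).
$$

**Example 2: AR-1 correlation.** Since $1-\rho^w\asymp\min\{1,w(1-\rho)\}$, we have $G_j\asymp1+\sum_{l=1}^{L_n}\min\{2^l,m,4^{-l}/(1-\rho)\}$. Hence

$$
\Gamma(R)\asymp m\min\{m,(1-\rho)^{-1/3}\}\log\Big(2+\frac1{m^3(1-\rho)}\Big).
$$

In both examples, the corresponding information for continuous responses is $\operatorname{tr}R^{-1}\asymp m/(1-\rho)$.

**Example 3: Random intercept and slope.** Fix $m\ge3$ distinct times $t_j$. Let $\epsilon_{ij}$ be the standardized version of $u_{i0}+u_{i1}t_j+\sigma e_{ij}$, where all the random variables are independent standard normal. As $\sigma\to0$, $\operatorname{tr}R^{-1}$ diverges, but $\rho_*$ stays away from one. By Theorem 2(iii), the rate remains $sn^{-\alpha}$, however quickly the residual noise vanishes.

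## 5. Concluding Remarks

With a fixed number of binary responses per subject, latent dependence can increase the effective sample size by at most a logarithm under (A.1)–(A.3) and $s\ge m+2$. With many visits, the joint error law matters greatly. Normal errors permit quadratic growth in $m$, while other laws with the same margins permit exponential growth.

Our results concern covariates that vary independently between visits. The estimator searches over subsets, and we make no claim about its computational cost or about SCAD-penalized versions. We have not closed the factor $m\log n$ in Theorem 3(ii), proved attainability in Theorem 1(ii), or found the rate for each individual $R$ when $m$ grows and (A.4) fails.

## Supplement: Proofs

We drop the subject index where possible, so that $x_j$ denotes the covariate vector at visit $j$. The index $a$ always refers to a coordinate.

### S.1. Moving one threshold

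For $\theta\in\mathbb R^m$ and $y\in\{0,1\}^m$, let $O_y$ be the orthant on which $1\{\epsilon_k\le\theta_k\}=y_k$ for all $k$. Let $P_y(\theta)$ be its probability, and let $\mathbf e_j$ be the $j$th unit vector. Define the squared Hellinger distance

$$
H_j(\theta,\delta)=\sum_y\big\{P_y(\theta+\delta\mathbf e_j)^{1/2}-P_y(\theta)^{1/2}\big\}^2.
$$

Each $P_y$ is monotone in $\theta_j$, so $H_j$ is nondecreasing in $\delta\ge0$.

**Lemma 1.** *If $\epsilon_j$ has density at most one, then for all $\theta_{-j}$ and $\delta>0$,*

$$
\int_{\mathbb R}H_j(\theta,\delta)\,d\theta_j\le2^{m+1}\delta^2\log(1+1/\delta).
$$

*Proof.* As a function of $\theta_j$, each $P_y$ is monotone and 1-Lipschitz, with values in $[0,1]$. For $0\le u<v\le u+\delta$,

$$
(\sqrt v-\sqrt u)^2\le(v-u)\min(1,\delta/v)\le\frac{2\delta(v-u)}{v+\delta}\le2\delta\log\frac{v+\delta}{u+\delta}.
$$

A bounded monotone function $F$ satisfies $\int|F(t+\delta)-F(t)|\,dt=\delta|F(\infty)-F(-\infty)|$. Apply this to $F=\log(P_y+\delta)$ and sum over $y$. ∎

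**Lemma 2.** *Let $\epsilon\sim N(0,R)$ and $\Lambda=8m(1-\rho_*)^{-1/2}$. If $\theta_k\ge1/8$ for all $k\ne j$, then*

$$
\int_{1/8}^\infty H_j(\theta,\delta)\,d\theta_j\le2^m\delta^2\{2+\log(2\Lambda)\}.
$$

*Proof.* Fix $y$ and put $f(t)=\varphi(t)P(y_{-j}\mid\epsilon_j=t)$, where $\varphi=\Phi'$. Write $\epsilon_k=R_{jk}\epsilon_j+\zeta_k$, with the vector $\zeta$ independent of $\epsilon_j$.

Changing $\epsilon_j$ from $t\ge0$ to $t'\ge0$ changes response $k$ only if $\zeta_k$ lies between $\theta_k-R_{jk}t$ and $\theta_k-R_{jk}t'$. If $R_{jk}\ge0$, the density of $\zeta_k$ is at most $(1-\rho_*)^{-1/2}$. If $R_{jk}<0$, both endpoints are at least $1/8$, where every centered normal density is at most 4. Thus $f$ is $\Lambda$-Lipschitz on $[0,\infty)$.

Let $F(t)$ be the value of $P_y$ at $\theta_j=t$. It equals $\int_{-\infty}^tf$ or $\int_t^\infty f$. Since $f/\Lambda\le1/8$, the Lipschitz bound gives $F(t)\ge f(t)^2/(2\Lambda)$ for $t\ge1/8$. Substituting $u=F(t)$,

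$$
\int_{1/8}^\infty\frac{f^2}F\le\int_0^1\frac{\min(1,\sqrt{2\Lambda u})}u\,du=2+\log(2\Lambda).
$$

Finally, $\{F(t+\delta)^{1/2}-F(t)^{1/2}\}^2\le(\delta/4)\int_t^{t+\delta}f^2/F$. Integrate over $t\ge1/8$ and sum over $y$. ∎

The next lemma avoids the factor $2^m$. It uses the standard representation of a score by Gaussian integration by parts. The vector field is chosen to move probability across threshold $j$ and across no other threshold.

**Lemma 3.** *Let $\epsilon\sim N(0,R)$ and fix $j$. Let $W_0\supseteq\dots\supseteq W_{L_n}$ be sets of visits other than $j$. Suppose there are vectors $v^l$, supported on $W_l\cup\{j\}$, such that*

$$
v^l_j=1,\qquad\|v^l\|_\infty\le B,\qquad(v^l)^\top R^{-1}v^l\le B^24^l.
$$

*If $\theta$ has independent coordinates with densities at most 2, and $\delta\ge2/n$, then*

$$
E_\theta H_j(\theta,\delta)\lesssim B^2\delta^2\Big\{1+\sum_{l=0}^{L_n}\min(2^l,|W_l|)\Big\}.
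$$

*Proof.* Denote the expression in braces by $J$.

*The vector field.* Put $D_k=|\epsilon_k-\theta_k|$ and $u_{-1}=0$. For $0\le l\le L_n$, define

$$
u_l=\min\Big\{1,\big(2^l\min_{k\in W_l}D_k-1\big)_+\Big\},\qquad
\chi_l=(u_l-u_{l-1})(1-2^lD_j)_+,
$$

with $u_l=1$ if $W_l$ is empty. If $u_{l-1}>0$, then $u_l=1$. Hence all $\chi_l$ are nonnegative, and at most two are nonzero at any point.

Let $V=\sum_l\chi_lv^l$, a bounded Lipschitz function of $\epsilon$. On $\{\epsilon_k=\theta_k\}$ with $k\ne j$, we have $\chi_l=0$ whenever $k\in W_l$, so $V_k=0$. On $\{\epsilon_j=\theta_j\}$, the sum telescopes and $V_j=u_{L_n}$.

Let $\varphi_R$ be the density of $\epsilon$, and put

$$
T=\operatorname{div}(\varphi_RV)/\varphi_R=\sum_l\{\partial_{v^l}\chi_l-\chi_l(v^l)^\top R^{-1}\epsilon\}.
$$

Up to sign, $\partial P_y/\partial\theta_j$ is the integral of $\varphi_R$ over face $j$ of $O_y$. The divergence theorem therefore gives

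$$
\partial P_y/\partial\theta_j=a_y+b_y,\qquad a_y=E_\epsilon(T1_{O_y}),
$$

where $|b_y|$ is the integral of $(1-u_{L_n})\varphi_R$ over that face.

*The two terms.* By Cauchy–Schwarz, $\sum_ya_y^2/P_y\le E_\epsilon T^2$. Almost everywhere, $|\partial_{v^l}\chi_l|\le3B2^l1\{\chi_l>0\}$. Thus

$$
T^2\le2\sum_l1\{\chi_l>0\}\big\{3B2^l+|(v^l)^\top R^{-1}\epsilon|\big\}^2.
$$

For $l\ge1$, the event $\chi_l>0$ requires $D_j<2^{-l}$, and also $D_k<2^{2-l}$ for some $k\in W_{l-1}$. For each fixed $\epsilon$, its probability over $\theta$ is $\lesssim2^{-l}\min(1,2^{-l}|W_{l-1}|)$. Averaging first over $\theta$ and then over $\epsilon$ gives

$$
E_\theta\sum_ya_y^2/P_y\lesssim B^2J. \tag{4}
$$

Also, $\sum_y|b_y|=2\varphi(\theta_j)E_\epsilon(1-u_{L_n}\mid\epsilon_j=\theta_j)$. Averaging over $\theta_{-j}$ and using $2^{-L_n}\le\delta$ gives

$$
E_\theta\sum_y|b_y|\lesssim\min(1,2^{-L_n}|W_{L_n}|)\le\delta J. \tag{5}
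$$

*Integration.* Along the path $\theta+t\mathbf e_j$, put $z_y=\int_0^\delta|b_y|\,dt$. Differentiate $(P_y+z_y)^{1/2}$, which exceeds $P_y^{1/2}$ by at most $z_y^{1/2}$. This yields

$$
\big|P_y(\theta+\delta\mathbf e_j)^{1/2}-P_y(\theta)^{1/2}\big|\le\int_0^\delta\frac{|a_y|}{2P_y^{1/2}}\,dt+\frac32z_y^{1/2}.
$$

Consequently,

$$
H_j(\theta,\delta)\le\frac\delta2\int_0^\delta\sum_y\frac{a_y^2}{P_y}\,dt+\frac92\int_0^\delta\sum_y|b_y|\,dt.
$$

Bounds (4) and (5) hold for every $t$, which proves the lemma. ∎

### S.2. Lower bounds

We use Assouad's method (Tsybakov, 2009, Chapter 2), with a linear part that randomizes the thresholds.

**Lemma 4.** *Let $q<s$. Let $\eta_0\in\mathcal F$ be a possibly random affine function of the first $q$ coordinates, independent of the covariates, with $|\eta_0|\le3/4$. Let $x^\circ$ collect a subject's remaining coordinates. Suppose that, for all $j$, $\delta\in[2/n,1]$, $x^\circ$ and $w\in[-1/8,1/8]^m$,*

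$$
E\{H_j(\theta,\delta)\mid x^\circ\}\le\delta^2I_j,\qquad\text{where }\theta_k=\eta_0(x_k)+w_k. \tag{6}
$$

*Here $H_j$ is computed from $Q$ given the covariates. If $I=\sum_jI_j\in[1,\sqrt n]$, then $\mathcal R_n(Q)\gtrsim(s-q)(nI)^{-\alpha}$.*

*Proof.* Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Put $K=\lceil(nI)^{1/(2r+1)}\rceil$ and $\delta=c_0K^{-r}$. For independent fair bits $\sigma_{ab}$, define

$$
\eta_\sigma(x)=\eta_0(x)+\delta\sum_{a=q+1}^s\sum_{b=0}^{K-1}\sigma_{ab}\psi(Kx_a-b).
$$

For small $c_0$ and large $n$, we have $\eta_\sigma\in\mathcal F$, $s\delta\le1/8$, $\delta\ge2/n$ and $m\le K$.

Flip one bit $\sigma_{ab}$. Let $\mathcal A$ be the set of visits whose $a$th covariate lies in $(b/K,(b+1)/K)$. Only their thresholds change, each by at most $\delta$. Both $\mathcal A$ and the changes are functions of $x^\circ$.

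Make these changes one at a time. At each step, use the monotonicity of $H_j$ and apply (6) at the lower of the two threshold vectors. By the triangle and Cauchy–Schwarz inequalities, the squared Hellinger distance for one subject, averaged over $\eta_0$, is at most

$$
\delta^2E\Big(|\mathcal A|\sum_{j\in\mathcal A}I_j\Big)=\frac{\delta^2I}K\Big(1+\frac{m-1}K\Big)\le\frac{2c_0^2}n.
$$

The average total variation distance between the two samples is therefore at most $\sqrt2c_0\le1/2$. Even when $\eta_0$ and the other bits are revealed, every test of $\sigma_{ab}$ errs with probability at least $1/4$.

The $(s-q)K$ bumps are orthogonal to each other and to $\eta_0$, and each has squared norm of order $\delta^2/K$. Projecting an estimator on them shows that its Bayes risk is $\gtrsim(s-q)\delta^2$. ∎

**Proof of Theorem 1.** Take $q=m+1$ and $\eta_0(x)=\sum_{a\le q}\beta_ax_a$, with $\beta$ uniform on $[0,1/(2q)]^q$. Let $X$ be the $m\times q$ matrix of a subject's first $q$ covariates. Given all the covariates, $\theta=X\beta+w$ lies in $[-1,1]^m$ and has density at most $C_m\det(XX^\top)^{-1/2}$.

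This bound is integrable. Indeed, $\det(XX^\top)^{1/2}$ is the product of the distances from each row to the span of the preceding rows. Each span has codimension at least two. The projection of a uniform row on any plane has density at most $C_m$, and $1/|z|$ is locally integrable in the plane. Each reciprocal distance thus has conditional expectation bounded in terms of $m$.

Apply Lemma 1 to the conditional law of the errors, and integrate over $\theta_{-j}\in[-1,1]^{m-1}$ and then over $X$. This gives (6) with $I_j=C_m\log n$. Since $s-q\ge s/(m+2)$, Lemma 4 proves (i).

For (ii), compare $\eta_0$ with $\eta_0+\delta x_{m+2}$, where $x_{m+2}$ is coordinate $m+2$. Change the $m$ thresholds one at a time. The average squared Hellinger distance for one subject is at most $C_m\delta^2\log n$. Taking $\delta=c_m(n\log n)^{-1/2}$ makes the average total variation distance between the samples at most $1/2$. The two-point bound proves (ii). ∎

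**Lower bounds in Theorems 2 and 3.** In these statements $Q$ does not depend on the covariates. Take $q=1$, and let $\eta_0$ equal $1/4$ plus half the first coordinate. The thresholds in (6) are then independent, lie in $[1/8,7/8]$, and have densities at most 2. It remains to find $I_j$ in each case. Condition (A.3) ensures $I\le\sqrt n$, using $2^m\le n^\gamma$ in the first case.

*Theorem 3(ii).* Lemma 1 gives $I_j=C2^m\log n$.

*Theorem 3(i).* Apply Lemma 3 with $W_l=\{k:k\ne j\}$, $v^l=R\mathbf e_j$ and $B=1$. This gives $I_j=Cm\log n$ for every $R$.

*Theorem 2(iii).* Lemmas 1 and 2 give $I_j=C_m\min[\log n,\log\{e/(1-\rho_*)\}]$.

*Theorem 2(ii).* Put $W_l=\{k\ne j:d_{jk}\le2^{-l}\}$ and

$$
\zeta=\epsilon_j-E(\epsilon_j\mid\epsilon_k:d_{jk}>2^{-l}),\qquad v^l=\operatorname{Cov}(\epsilon,\zeta)/\operatorname{Var}\zeta.
$$

Then $v^l_j=1$, and $v^l$ is supported on $W_l\cup\{j\}$. By (A.4),

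$$
(v^l)^\top R^{-1}v^l=1/\operatorname{Var}\zeta\le4^l/\kappa^2.
$$

For $k\in W_l$, Cauchy–Schwarz gives $|v_k^l-1|\le\sqrt2d_{jk}(\operatorname{Var}\zeta)^{-1/2}\le\sqrt2/\kappa$. Lemma 3 now gives $I_j=C_\kappa G_j$. ∎

### S.3. Upper bounds

**Lemma 5.** *In (3), let $\tilde\mu$ be fixed and bounded, and let $\xi_j$ be fixed functions of a subject's data. Suppose that $|\xi_j|\le M$ and*

$$
E(\xi_j\mid x_j)=(\mu-\tilde\mu+b_j)(x_j),\qquad\mu=\Phi(\eta),\quad\eta\in\mathcal F.
$$

*For $n^{1/(2r+1)}\le K\le\sqrt n$, the minimizer satisfies*

$$
E\|\hat\eta-\eta\|^2\lesssim s\Big\{K^{-2r}+\frac Kn\sum_j\omega_j^2E\xi_j^2+\frac{M^2\log(ep)}n\Big\}+\max_j\|b_j\|^2.
$$

*Proof.* Approximate each component by piecewise Taylor polynomials, adding a constant so that its error has mean zero. The errors are orthogonal and bounded by $2K^{-r}$. Since $2sK^{-r}\le1$, we obtain $\eta_K\in\mathcal G_K$ with $\|\eta_K-\eta\|^2\lesssim sK^{-2r}$.

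Up to a constant, (3) equals $D(f)-Z(f)-\int f\sum_j\omega_jb_j$. Here $Z$ is the centered empirical term, and

$$
D(f)=\int\{\Psi(f)-\Psi(\eta)-\mu(f-\eta)\}\asymp\|f-\eta\|^2\qquad(f\in\mathcal G_K).
$$

Let $Z_a$ be the norm of the linear functional $Z$ on $\mathcal S_K$ in coordinate $a$. The difference $\hat\eta-\eta_K$ is an orthogonal sum of at most $2s$ univariate functions, after centering all but one. Comparing the criterion at $\hat\eta$ and $\eta_K$ therefore gives

$$
\|\hat\eta-\eta\|^2\lesssim sK^{-2r}+s\max_aZ_a^2+\max_j\|b_j\|^2.
$$

The projection kernel of $\mathcal S_K$ is $O(K)$, and vanishes unless its arguments share a subinterval. For two distinct visits, that event has probability $1/K$. Hence

$$
EZ_a^2\lesssim n^{-1}\Big(K\sum_j\omega_j^2E\xi_j^2+M^2\Big).
$$

We use the following consequence of Talagrand's inequality (Bousquet, 2002). Let $Z_*$ be the supremum of the absolute centered means of $n'$ i.i.d. observations over a separable class with variances at most $\sigma^2$ and envelope $U$. Then, for an absolute constant $C$,

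$$
P\{Z_*>2EZ_*+\sigma\sqrt{2t/n'}+CUt/n'\}\le e^{-t}.
$$

For $Z_a$ we may take $\sigma=M$ and $U\lesssim M\sqrt K$. Apply a union bound over $a$, integrate the tail, and use $K\log(ep)\lesssim n$. ∎

**Proof of Theorem 2(i).** The constants in exponents $O(\gamma)$ below are absolute. In particular, $s$, $m$, $2^L$, $\hat\Gamma$ and $\Gamma(R)$ are all at most $n^{O(\gamma)}$.

*Preliminary estimates.* Lemma 5 gives $E\|\hat\mu-\mu\|^2\le n^{-\alpha+O(\gamma)}$. Let $\tau_c$ be the average of $\mu-\hat\mu$ on $\{c_L=c\}$. There are at most $2^L$ cells, so

$$
E\sum_c\pi_c(\hat\tau_c-\tau_c)^2\le2^L/n',\qquad\sum_c\pi_c^2\ge2^{-L}. \tag{7}
$$

Given the first group, $\hat d_{jk}$ has variance at most $2^L/n'$ and mean

$$
\bar d_{jk}=P\{y_j\ne y_k\mid c_L(x_j)=c_L(x_k)\}.
$$

Let $\mathcal E$ be the event that

$$
\|\hat\mu-\mu\|+\|\tilde\mu-\hat\mu\|\le8^{-L}/m
\qquad\text{and}\qquad
\max_{j\ne k}|\hat d_{jk}-\bar d_{jk}|\le2^{-L}.
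$$

Since $\sum_c\pi_c\tau_c^2\le\|\hat\mu-\mu\|^2$, Markov's inequality gives $P(\mathcal E^c)\le n^{-\alpha+O(\gamma)}$.

*Estimation of $\Gamma(R)$.* The derivative of the bivariate normal distribution function in its correlation equals its density (Plackett, 1954). Thus, uniformly for $|t|\le1$,

$$
P\big(1\{\epsilon_j\le t\}\ne1\{\epsilon_k\le t\}\big)=\frac1\pi\int_{R_{jk}}^1\frac{e^{-t^2/(1+u)}}{\sqrt{1-u^2}}\,du\asymp d_{jk}. \tag{8}
$$

The probability $P(y_j\ne y_k\mid x_j,x_k)$ differs from (8) at $t=\eta(x_j)$ by at most $|\mu(x_j)-\mu(x_k)|$. On $\mathcal E$, the mean of this last quantity given $c_L(x_j)=c_L(x_k)$ is $O(2^{-L})$, by (7). Therefore

$$
\hat d_{jk}+2^{-L}\asymp d_{jk}+2^{-L}\qquad\text{on }\mathcal E. \tag{9}
$$

For a constant $l_0$, (9) gives $\hat N_{j,l-l_0}\ge N_{jl}$ whenever $l_0<l\le L$. The part of $G_j$ with $l\le L$ is thus $O(\hat G_j)$.

For $l\ge L/2$ we have $2^l\ge m$, so the terms of $G_j$ equal $N_{jl}$ and are nonincreasing. As $L_n\lesssim L$, their sum over $l>L$ is at most a constant times their sum over $L/2\le l\le L$. Hence $\hat\Gamma\gtrsim\Gamma(R)$ on $\mathcal E$.

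*Bias.* Condition on the first two groups. The events that $j$ has a partner at level $l$ decrease with $l$. It follows that $A_j(x_j)=E(2^{\lambda_j}\mid x_j)$, so the first term of $\xi_j$ has conditional mean $(\mu-\tilde\mu)(x_j)$.

The level and the partner depend only on the labels $c_L(x_1),\dots,c_L(x_m)$. Given these labels and $x_j$, the residual of a visit $k\ne j$ in cell $c$ has mean $\tau_c-\hat\tau_c$. Lemma 5 therefore applies with $M=2^{L+2}$ and

$$
\|b_j\|^2\le m^24^L\sum_c\pi_c(\hat\tau_c-\tau_c)^2.
$$

By (7), the expectation of this bound is at most $n^{-1+O(\gamma)}$.

*Variance.* Work on $\mathcal E$. By (8) and (9), given the covariates, the difference of residuals in $\xi_j$ has second moment at most a constant times

$$
2^{-\lambda_j}+\sum_{k=1}^m\big(|\hat\mu-\mu|+|\tilde\mu-\hat\mu|\big)(x_k).
$$

This also holds when $\lambda_j=0$, because the residuals are bounded. Multiplying by $4^{\lambda_j}/A_j^2\le4^L$ and averaging gives

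$$
E\xi_j^2\lesssim E\{1/A_j(x_j)\}+2^{-L}.
$$

Put $w_0=1$, $w_l=\min(2^l,\hat N_{jl})$ for $l\ge1$, and $z_l(x)=\min\{1,2^l\nu_l(x)\}$. Then $\sum_{l=0}^Lw_l=\hat G_j$. The inequality $1-(1-\nu)^N\ge\min(1,N\nu)/2$ gives

$$
A_j\ge\frac14\sum_{l=0}^Lw_lz_l.
$$

Moreover, $E\{1/\nu_l(x_j)\}$ is the number of level-$l$ cells of positive volume, which is at most $2^l$. Thus $E(1/z_l)\le2$, whatever the distribution of the means. Jensen's inequality yields

$$
E(1/A_j)\le4\hat G_j^{-2}\sum_{l=0}^Lw_lE(1/z_l)\le8/\hat G_j.
$$

Since $\hat G_j\le2^{L+1}$, we conclude that $E\xi_j^2\lesssim1/\hat G_j$. Hence $\sum_j\omega_j^2E\xi_j^2\lesssim1/\hat\Gamma$ on $\mathcal E$.

*Conclusion.* Apply Lemma 5 conditionally. Off $\mathcal E$, the bound $|\xi_j|\le M$ still gives conditional risk at most $n^{-\alpha+O(\gamma)}$. Therefore

$$
E\|\hat\eta-\eta\|^2\lesssim s\{n\Gamma(R)\}^{-\alpha}+n^{-1+O(\gamma)}+n^{-2\alpha+O(\gamma)}.
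$$

The first term is at least $n^{-\alpha-O(\gamma)}$. Since $0<\alpha<1$, it dominates for sufficiently small $\gamma$. ∎

**Upper bounds in Theorems 2(ii), 2(iii) and 3(i).** These follow from Theorem 2(i). For fixed $m$, counting the nonzero levels in (2) gives

$$
\Gamma(R)\asymp_m\min[\log n,\log\{e/(1-\rho_*)\}].
$$

For exchangeable correlation $1-n^{-2}$, every $N_{jl}$ equals $m-1$, so $\Gamma(R)\asymp m^2\log n$. ∎

**Construction for Theorem 3(ii).** If $m\le7$, take independent normal errors and apply Theorem 2(i). Otherwise, let $U_m$ be uniform on $[0,1]$, and let $J$ be independent of it and uniform on $\{0,\dots,6\}$. Given $(U_m,J)$, draw the other $U_k$ independently and uniformly from the following intervals.

- For $k\le6$, use $[0,1/7]$ if $J=0$, use $[6/7,1]$ if $J=k$, and use $[1/7,6/7]$ otherwise.
- For $7\le k\le m-1$, use $[1/14,13/14]$ if $J\ne0$. If $J=0$, use $[0,1/14]$ or $[13/14,1]$ according as binary digit $k-6$ of $U_m$ is one or zero.

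Each $U_k$ is uniform, so $\epsilon_k=\Phi^{-1}(U_k)$ is standard normal. Every mean lies in $[\Phi(-1),\Phi(1)]\subset(1/7,6/7)$. Hence $J=0$ exactly when $y_1=\dots=y_6=1$. On that event, $y_7,\dots,y_{m-1}$ are the first $m-7$ binary digits of $U_m$.

Compute the pilot $\hat\mu$ as in Step 1, and round it down to a multiple of $2^{7-m}$ to obtain $\tilde\mu$. On a fresh group of subjects, put

$$
\xi_m=7\cdot1\{J=0\}\big[y_m-1\{U_m<\tilde\mu(x_m)\}\big].
$$

This is observable, since the revealed digits determine the last indicator. Given the pilot,

$$
E(\xi_m\mid x_m)=(\mu-\tilde\mu)(x_m),\qquad
E\xi_m^2=7\int|\mu-\tilde\mu|\lesssim2^{-m}+\|\hat\mu-\mu\|.
$$

Because $2^m\le n^\gamma$, we have $E\|\hat\mu-\mu\|\lesssim2^{-m}$ for small $\gamma$. Apply Lemma 5 to visit $m$ alone, with $\omega_m=1$, $M=7$ and $K=\lceil(n2^m)^{1/(2r+1)}\rceil$. The resulting risk is $\lesssim s(n2^m)^{-\alpha}$. ∎
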